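# MONOTONE STOCHASTIC APPROXIMATION ALGORITHMS WITH CONSTANT STEP SIZE SELECT ORDERED EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

We study stochastic approximation algorithms with constant step size which preserve the stochastic order and have a cooperative irreducible mean field. For bounded nondegenerate noise, we prove that the entire support of any small step limit of ergodic measures is a simply ordered set of equilibria. The same holds for occupation measures over exponentially long or longer horizons, with an exponential bound that is uniform in the horizon. No potential, hyperbolicity or finiteness assumption is made. In coordination games, it follows that learning selects equilibria which are ordered and share the permutation symmetries of the model.

## 0. Introduction.

For small $\varepsilon$, the algorithm

$$X^\varepsilon_{n+1}-X^\varepsilon_n=\varepsilon f(X^\varepsilon_n,\xi_{n+1})\tag{1}$$

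follows for a while the solutions of the averaged equation

$$\frac{dx}{dt}=F(x).\tag{2}$$

Over longer periods the noise may carry it from one attractor to another, and one wants to know which attractors it favors.

Benaïm and Hirsch (1999) treated the case where $F$ is cooperative and irreducible. They proved that if $\mu$ is a limit of invariant measures as $\varepsilon\to0$, then *each connected component* of the support of $\mu$ lies in a simply ordered arc of stable equilibria. Jiang, Sheng and Wang (2024) reached the same componentwise conclusion for diffusions. Related results are due to Hofbauer and Sandholm (2007) for population games, and to Benaïm (2000) and Benaïm and Faure (2012) for decreasing steps.

These theorems leave open how different components are placed relative to one another. When the equilibria are isolated, the components are points, and the assertion about order is empty. We ask whether *the whole support* is simply ordered.

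We show that it is, provided the process itself preserves order. This is so for additive noise and for the learning process of Benaïm and Hirsch. The flow may have many incomparable sinks, but two of them cannot both be occupied for more than an exponentially small fraction of the time. This is already true long before the process becomes stationary. Hence, when the metastable state changes with the time scale, all its coordinates move in the same direction.

The closest precedent is variational. For a gradient diffusion, $\mu$ sits on the global minima of a submodular potential. These are ordered, as one sees by comparing two minima with their supremum and infimum [cf. Topkis (1978), Aubry and Le Daeron (1983)]. That argument needs a potential. The inequality of Harris (1977) gives positive correlations for certain monotone processes, but positively correlated measures can charge incomparable points, and we allow negatively correlated noise. Synchronization theorems [Flandoli, Gess and Scheutzow (2017)] compare runs driven by the same noise, whereas our result compares independent runs.

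The proof rests on the fact that the union of an upper and a lower basin retains the process exponentially longer than their intersection does. To establish it, we show that the process does not leave the intersection through the cusps where the two boundaries touch. We then carry two independent runs up and down a hierarchy of time scales, in the spirit of the cycles of Freidlin and Wentzell (1984).

The results are stated in Section 1, and Section 2 tests the hypotheses on examples. Section 3 deals with the flow and Section 4 with the process. Games are considered in Section 5.

TERMINOLOGY. We write $x\le y$ for the coordinatewise order, $x<y$ if also $x\ne y$, and $x\ll y$ if all the inequalities are strict. Two points are *comparable* if $x\le y$ or $y\le x$. A set is *simply ordered* if any two of its points are comparable. We use the maximum norm and put $\mathbf 1=(1,\dots,1)$ and $Q=[0,1]^m$. Any other box reduces to $Q$ by rescaling. Interiors and neighborhoods are relative to $Q$.

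## 1. Hypotheses and main results.

Let $F$ be a $C^1$ vector field on $\mathbf R^m$ with flow $\Phi$. Only its values on $Q$ matter, so we take it to have a global Lipschitz constant $\lambda$.

HYPOTHESIS 1.1. *On $Q$ we have $\partial F_i/\partial x_j\ge0$ for $i\ne j$. The matrix $DF(x)$ is irreducible for $x\in(0,1)^m$. Moreover, $F_i>0$ on the face $x_i=0$ and $F_i<0$ on the face $x_i=1$.*

HYPOTHESIS 1.2. *$X^\varepsilon$ is a Markov chain on a closed set $M^\varepsilon\subset Q$, and*

$$X^\varepsilon_{n+1}-X^\varepsilon_n=\varepsilon\big(F^\varepsilon(X^\varepsilon_n)+\zeta_{n+1}\big),\qquad \mathbf E(\zeta_{n+1}\mid X^\varepsilon_n)=0.\tag{3}$$

(i) *As $\varepsilon\to0$, both $\sup_{M^\varepsilon}|F^\varepsilon-F|$ and $\sup_{x\in Q}\operatorname{dist}(x,M^\varepsilon)$ tend to zero.*

(ii) *For some $\gamma>0$ independent of $\varepsilon$, we have $|\zeta_{n+1}|\le1/\gamma$, and the conditional covariance $\Sigma(X_n^\varepsilon)$ of $\zeta_{n+1}$ is at least $\gamma I$.*

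HYPOTHESIS 1.3. *$X^\varepsilon$ is monotone: its transition operator preserves the class of bounded nondecreasing Borel functions.*

Points of $M^\varepsilon$ are called *states*. Let $\mathcal E$ be the compact set of equilibria $e\in Q$ at which $DF(e)$ has no eigenvalue with positive real part. For $\Gamma\subset Q$ put $\Gamma^\delta=\{x\in Q:\operatorname{dist}(x,\Gamma)\le\delta\}$.

THEOREM 1.4. *Assume Hypotheses 1.1–1.3. For every $\delta>0$ there is $c>0$ such that, for small $\varepsilon$, every ergodic invariant probability measure $\mu^\varepsilon$ satisfies*

$$\mu^\varepsilon(\Gamma^\delta)\ge1-e^{-c/\varepsilon}$$

*for some simply ordered set $\Gamma\subset\mathcal E$. The support of any weak limit of such measures as $\varepsilon\to0$ is a simply ordered subset of $\mathcal E$.*

Ergodicity is automatic if the invariant measure is unique. The theorem follows from a finite time result about the *mean occupation measure*

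$$\tau_n^{x}(A)=\frac1n\sum_{i=0}^{n-1}\mathbf P_x(X_i^\varepsilon\in A).$$

THEOREM 1.5. *Assume Hypotheses 1.1–1.3. There is an open set $\mathcal O\supset\mathcal E$ of full Lebesgue measure in $Q$ with the following property. Given a compact set $B\subset\mathcal O$ and $\delta,\theta>0$, there are $c,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every state $x\in B$ and every $n\ge e^{\theta/\varepsilon}$,*

$$\tau_n^x(\Gamma^\delta)\ge1-e^{-c/\varepsilon}$$

*for some simply ordered set $\Gamma=\Gamma(\varepsilon,x,n)\subset\mathcal E$.*

Fix such a set $B$ and initial states $x_\varepsilon\in B$. Call $e$ the *metastable state at scale $\theta$* if $\tau_n^{x_\varepsilon}$ converges to the Dirac mass at $e$ when $n=\lceil e^{\theta/\varepsilon}\rceil$ and $\varepsilon\to0$.

COROLLARY 1.6. *For every $\theta_0>0$ there is $c>0$ such that metastable states $e,e'$ at scales $\theta,\theta'$ are comparable whenever $\theta_0\le\theta<\theta'<\theta+c$.*

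PROOF. Both points lie in $\mathcal E$ by Theorem 1.5. Apply that theorem with $\theta_0$ and $\delta=r_0/4$, where $r_0$ is the constant in (5) below. The two horizons satisfy $\tau_{n'}^{x_\varepsilon}\ge(n/n')\tau_n^{x_\varepsilon}$. Hence $\tau_{n'}^{x_\varepsilon}$ gives mass greater than $e^{-c/\varepsilon}$ to each of the $\delta$-balls about $e$ and $e'$. Both points are then within $2\delta$ of one simply ordered set, and (5) applies. □

COROLLARY 1.7. *Suppose in addition that $X^\varepsilon$ has a unique invariant probability measure. Let $e$ belong to the support of a limit $\mu$ of these measures.*

(i) *Every permutation of coordinates which preserves the transition laws fixes $e$.*

(ii) *If $x\mapsto\mathbf 1-x$ preserves the transition laws, then $e\gg\frac12\mathbf 1$, $e\ll\frac12\mathbf 1$ or $e=\frac12\mathbf 1$.*

PROOF. The symmetry preserves $\mu$, so $e$ is comparable with its image. In case (i) the two points have the same sum of coordinates and must coincide. For (ii), recall that distinct comparable equilibria are related by $\ll$. □

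## 2. Discussion of hypotheses.

*Monotone algorithms.* Consider (1) with independent, identically distributed $\xi_n$. Suppose that each field $f(\cdot,\xi)$ is cooperative and points weakly into $Q$, and that these fields are bounded in $C^1$. For small $\varepsilon$ the maps $x\mapsto x+\varepsilon f(x,\xi)$ are nondecreasing and preserve $Q$, so Hypothesis 1.3 holds. This covers $f=F(x)+\xi$ on a confining box, whatever the correlations among the coordinates of $\xi$.

We use Hypothesis 1.3 through the following form of Strassen's theorem [Kamae, Krengel and O'Brien (1977), Leskelä (2010)]. There is a Markov kernel on the pairs of states $x\le y$ whose two marginals are the transition laws from $x$ and from $y$. We call the resulting process the *monotone coupling*.

*Counterexamples.* On $[-2,2]^2$ let

$$F(x)=\big(x_1-x_1^3+\tfrac14x_2,\ x_2-x_2^3+\tfrac14x_1\big).$$

This field has sinks at $\pm a$ and $\pm b$, where $a=\frac{\sqrt5}2(1,1)$ and $b=\frac{\sqrt3}2(1,-1)$. The points $b$ and $-b$ are incomparable.

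1. *Without monotonicity.* Take the noise $\sigma(x)\xi$, with $\xi$ uniform on $[-1,1]^2$. Let $\sigma=3$, except on small squares about $\pm b$, where $\sigma$ is a positive constant so small that the squares are absorbing. Since $|F|<3$ on the attracting square $[-\frac32,\frac32]^2$, absorption is certain. By symmetry, the process started at $a$ ends in each square with probability $\frac12$. Thus Theorem 1.5 fails.

2. *Without nondegeneracy.* Take the noise $\xi\,(1,-1)$, with $\xi$ uniform on $[-1,1]$. The line $x_1+x_2=0$ is invariant and carries a unique invariant measure, which is ergodic and symmetric. By the case $m=1$ of Theorem 1.4, it tends to $\frac12(\delta_b+\delta_{-b})$.

3. *Without irreducibility.* Replace $\frac14$ by $0$ and take noise uniform on $[-1,1]^2$. The coordinates are independent, and the limit is uniform on the four points $(\pm1,\pm1)$.

## 3. Equilibria, traps and cusps.

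Under Hypothesis 1.1, for $t>0$ the map $\Phi_t$ sends $Q$ into $(0,1)^m$, and $D\Phi_t$ has positive entries on $Q$ [Hirsch (1985), Smith (1995)]. Hence the flow is strongly monotone: $x<y$ implies $\Phi_t(x)\ll\Phi_t(y)$. Fix $\kappa\in(0,1)$ such that the entries of $D\Phi_1$ lie in $[\kappa,1/\kappa]$ on $Q$. By the chain rule, any two entries of $D\Phi_t(x)$ have ratio at least $\kappa^4$ when $t\ge2$.

Call a point *convergent* if its orbit tends to a point of $\mathcal E$. The first lemma collects known facts [see Birkhoff (1957), Hirsch (1985) and Benaïm (2000)], which we prove in the form needed.

LEMMA 3.1. (i) *There are $C,\nu>0$ and linear forms $\ell_x$, $x\in Q$, with $\ell_x(\mathbf 1)=1$ and*

$$\left|\frac{(D\Phi_t(x)v)_i}{(D\Phi_t(x)\mathbf 1)_i}-\ell_x(v)\right|\le Ce^{-\nu t}|v|\qquad\text{for all }i,\ v,\ t\ge0.$$

(ii) *Almost every point of $Q$ is convergent.*

(iii) *If $K\subset Q\setminus\mathcal E$ is compact and positively invariant, then for some $T>0$ all entries of $D\Phi_T$ exceed $4$ near $K$.*

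PROOF. The vector of ratios in (i) at time $t'\ge t$ is the image of the one at time $t$ under a stochastic matrix. If $t$ is an integer and $t'=t+1$, the entries of this matrix are at least $\kappa^4/m$. So the intervals spanned by the ratios are nested and shrink geometrically. This proves (i).

Suppose that $D\Phi_t(x)$ grows at most polynomially, and apply (i) to $F(\Phi_t(x))=D\Phi_t(x)F(x)$. If $\ell_x(F(x))\ne0$, the orbit is eventually monotone. Otherwise its speed decays exponentially. In both cases it tends to an equilibrium $e$. If $e\notin\mathcal E$, the Perron vector $u\gg0$ of $DF(e)$ satisfies $D\Phi_1(z)u\ge\alpha u$ for some $\alpha>1$ and all $z$ near $e$. This would force exponential growth. Hence $x$ is convergent.

Each coordinate of $\Phi_n$ is nondecreasing with values in $[0,1]$, so each entry of $D\Phi_n$ has integral at most $1$ over $Q$. By the Borel–Cantelli lemma, $D\Phi_n(x)=O(n^2)$ almost everywhere. This gives (ii).

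No point $x\in K$ is convergent, so $D\Phi_t(x)$ is unbounded. Thus $D\Phi_t(x)\mathbf 1\gg2\cdot\mathbf 1$ for some $t=t(x)\ge2$, and this inequality persists near $x$. A finite cover of $K$ and the chain rule give uniform exponential growth, which implies (iii). □

*Types of equilibria.* The distance from $x$ to the set of points comparable with $y$ is

$$\Delta(x,y)=\min\big(|(x-y)^+|,\ |(y-x)^+|\big).\tag{4}$$

This function is $1$-Lipschitz in each variable. For an equilibrium $e$, monotonicity gives $\Delta(\Phi_t(x),e)\le e^{\lambda t}\Delta(x,e)$.

LEMMA 3.2. *There are $r_0,T_0>0$ such that $\Delta(\Phi_{T_0}(x),e)\le\frac12\Delta(x,e)$ whenever $x\in Q$, $e\in\mathcal E$ and $\Delta(x,e)\le r_0$.*

PROOF. Put $s=\Delta(x,e)$ and suppose, for instance, that $x\ge e-s\mathbf 1$. The vector $\Phi_1(x)-e$ is the image of $x-e$ under a matrix with entries in $[\kappa,1/\kappa]$. If $|x-e|\ge ms/\kappa^2$, this image is nonnegative, and then $\Phi_t(x)\ge e$ for all $t\ge1$.

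Now let $|x-e|<ms/\kappa^2$. The unit Perron vector $u$ of $DF(e)$ satisfies $u\ge\kappa^2\mathbf 1$ and $D\Phi_t(e)u\le u$. Therefore $|D\Phi_t(e)\mathbf 1|\le\kappa^{-2}$. By Lemma 3.1(i), $D\Phi_t(e)(x-e)$ is within $Cm\kappa^{-4}e^{-\nu t}s$ of a real multiple of the positive vector $D\Phi_t(e)\mathbf 1$. Choose $T_0\ge1$ to make this at most $s/4$. Then choose $r_0$ so that the error in linearizing $\Phi_{T_0}$ at $e$ is at most $s/4$. Both choices are uniform in $e$. □

In particular,

$$e,e'\in\mathcal E,\quad\Delta(e,e')\le r_0\quad\Longrightarrow\quad e\text{ and }e'\text{ are comparable.}\tag{5}$$

Say that two points of $\mathcal E$ have the same *type* if they are comparable with the same points of $\mathcal E$. By (5), points at distance at most $r_0$ have the same type. So there are finitely many classes $\mathcal E_1,\dots,\mathcal E_k$. They are compact, simply ordered and more than $r_0$ apart.

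If one point of $\mathcal E_i$ is comparable with one point of $\mathcal E_j$, then all such pairs are comparable, and we call the types $i$ and $j$ comparable. For a nonempty set $J$ of types, put

$$\mathcal E_J=\bigcup_{j\in J}\mathcal E_j,\qquad J^*=\{i:\ i\text{ is comparable with at least one }j\in J\}.$$

*Traps.* A compact set $A\subset Q$ is a *trap* if $\Phi_t(A)\subset\operatorname{int}A$ for all large $t$. Its forward orbit $\hat A=\bigcup_{t\ge0}\Phi_t(A)$ is then compact. By Lemma 3.2,

$$A_J=\{x\in Q:\Delta(x,e)\le r_0\text{ for some }e\in\mathcal E_J\}$$

is a trap. Let $\Omega_J$ be the set of points whose orbits enter $\operatorname{int}A_J$. It is open and positively invariant, and $\Omega_J\cap\mathcal E=\mathcal E_{J^*}$ by (5). Every compact set $A$ with $A_J\subset A\subset\Omega_J$ is a trap, and $\hat A$ is at positive distance from $\mathcal E\setminus\mathcal E_{J^*}$.

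The next lemma plays the role of Corollary 3.4 and Proposition 3.5 in Benaïm and Hirsch (1999).

LEMMA 3.3. *For every $x\in Q\setminus\mathcal E$ there are a trap $A$ not containing $x$ and convergent points, arbitrarily close to $\Phi_1(x)$, whose limits lie in $\operatorname{int}A$.*

PROOF. Choose convergent points $z_1\gg z_2\gg\cdots$ tending to $\Phi_1(x)$. Their limits decrease to some $e^+\in\mathcal E$. Approximation from below gives $e^-\in\mathcal E$ with $e^-\le e^+$. If $x$ is incomparable with one of these points, call it $e$ and take $A=\{\Delta(\cdot,e)\le s\}$ with $s>0$ small.

Otherwise $x<e^+$ or $x>e^-$. By symmetry assume the former, so that $\Phi_1(x)\ll e^+$. For small $s>0$, the point $z=e^+-s\mathbf 1$ satisfies $z\gg\Phi_1(x)$ and $x\not\ge z$. Since $z\ge z_n$ for large $n$, its omega limit set satisfies $\omega(z)\ge e^+\gg z$. Take $A=\{w\in Q:w\ge z\}$. □

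*Cusps.* Define the lower and upper basins of $J$, and their intersection, by

$$D_J=\bigcup_{j\in J}\operatorname{int}\{x:\omega(x)\le\max\mathcal E_j\},\qquad U_J=\bigcup_{j\in J}\operatorname{int}\{x:\omega(x)\ge\min\mathcal E_j\},\qquad W_J=D_J\cap U_J.$$

Both basins lie in $\Omega_J$. The set $D_J$ is decreasing and $U_J$ is increasing. By continuity and strong monotonicity, $x\in D_J$ if and only if $\Phi_t(x)\in D_J$, and likewise for $U_J$. Applying $\Phi_1$, we obtain

$$x<y\in\overline{D_J}\ \Longrightarrow\ x\in D_J,\qquad x>y\in\overline{U_J}\ \Longrightarrow\ x\in U_J.\tag{6}$$

Call $J$ *admissible* if $W_J$ meets $\mathcal E_j$ for every $j\in J$. The *cusp set* is

$$K_J=\overline{W_J}\setminus(D_J\cup U_J).$$

It is compact and positively invariant. When it is nonempty, define

$$g(x)=\max\big(\operatorname{dist}(x,Q\setminus D_J),\ \operatorname{dist}(x,Q\setminus U_J)\big).$$

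On $\overline{W_J}$ this function measures the thickness of $W_J$, and it vanishes exactly on $K_J$. Near a cusp the flow increases the thickness, and a perturbation many times larger than the thickness cannot undo the increase. This reflects the tangency of invariant unordered hypersurfaces [cf. Tereščák (1994)].

LEMMA 3.4. *Let $J$ be admissible and $K_J\ne\varnothing$.*

(i) *$K_J$ is disjoint from $\mathcal E$.*

(ii) *There is $T>0$ with the following property. For every $L>0$ there is $\rho_0>0$ such that*

$$x\in\overline{W_J},\quad g(x)\le\rho_0,\quad|x'-\Phi_T(x)|\le Lg(x)\quad\Longrightarrow\quad g(x')\ge g(x).$$

PROOF. We drop the index $J$.

(i) Let $e\in\mathcal E\cap\overline W$. Choose a convergent point of $W$ within $r_0$ of $e$. Its limit $e'$ is comparable with $e$ by Lemma 3.2. If $e\le e'$, then $e\le\max\mathcal E_j$ for some $j\in J$. Either $e\ll\max\mathcal E_j$, and then $e\in D$, or $e=\max\mathcal E_j$, and then $e\in U$ by admissibility. The case $e\ge e'$ is symmetric.

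(ii) Take $T$ from Lemma 3.1(iii). Put $\rho=g(x)$, which we may assume positive. If $\rho_0$ is small, then $x$ is close to $K$, and the points near $\Phi_T(x)$ used below lie in $(0,1)^m$. We first find $w$ such that

$$w\in\overline U,\qquad w+4\rho\mathbf 1\in\overline D,\qquad|w-\Phi_T(x)|\le4\rho.\tag{7}$$

Suppose $\rho=\operatorname{dist}(x,Q\setminus D)$. The coordinatewise minimum $x^+$ of $x+\rho\mathbf 1$ and $\mathbf 1$ lies in $\overline D$. Since $D\ne Q$, we have $\mathbf 1\notin D$, so $|x^+-x|=\rho$. Hence $\Phi_T(x^+)\ge\Phi_T(x)+4\rho\mathbf 1$, and $w=\Phi_T(x)$ satisfies (7). If instead $\rho=\operatorname{dist}(x,Q\setminus U)$, the symmetric argument gives $w=\Phi_T(x)-4\rho\mathbf 1$.

Choose $S$ with $Ce^{-\nu S}(L+7)\le\frac12$. Suppose that $\ell_w(x'-w)\le2\rho$. Then $v=(w+4\rho\mathbf 1)-(x'+\rho\mathbf 1)$ satisfies $\ell_w(v)\ge\rho$ and $|v|\le(L+7)\rho$. By Lemma 3.1(i),

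$$D\Phi_S(w)v\ge\tfrac12\rho\,D\Phi_S(w)\mathbf 1.$$

The error in linearizing $\Phi_S$ at $w$ is uniformly $o(\rho)$. For small $\rho_0$ we therefore have

$$\Phi_S(x'+\rho\mathbf 1)\ll\Phi_S(w+4\rho\mathbf 1)\in\overline D.$$

Thus $x'+\rho\mathbf 1\in D$, and $g(x')\ge\rho$. If $\ell_w(x'-w)>2\rho$, the same argument with $v=(x'-\rho\mathbf 1)-w$ gives $x'-\rho\mathbf 1\in U$, and again $g(x')\ge\rho$. □

## 4. Proof of main results.

We write $X_n$ for $X_n^\varepsilon$. All estimates are asserted for sufficiently small $\varepsilon$. The threshold may depend on parameters fixed beforehand. It never depends on the initial state, on the horizon, or on the quantities $t$ and $l$ in Proposition 4.6 and Lemmas 4.7 and 4.8.

*Rough large deviation estimates.*

LEMMA 4.1. (i) *For every $T$ there is $c_T>0$ such that, for each fixed $s>0$,*

$$\mathbf P_x\Big(\max_{n\le T/\varepsilon}|X_n-\Phi_{\varepsilon n}(x)|\ge s\Big)\le e^{-c_Ts^2/\varepsilon}.$$

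(ii) *There are $C_0,a_0>0$ such that, for fixed $a\in(0,a_0]$ and $s>0$, uniformly in $|v|\le a$,*

$$\mathbf P_x\big(|X_{\lfloor1/\varepsilon\rfloor}-\Phi_1(x)-v|<s\big)\ge e^{-C_0a^2/\varepsilon}.$$

PROOF. Part (i) follows from (3) and the inequalities of Azuma and Gronwall.

For (ii), the path $\varphi(t)=\Phi_t(x)+tv$ solves $\varphi'=F(\varphi)+u$ on $[0,1]$, where $u$ is uniformly Lipschitz and $|u|\le(1+\lambda)a$. Define a law $\tilde{\mathbf P}$ by giving step $n+1$ the density

$$1+\langle\Sigma(X_n)^{-1}u(\varepsilon n),\zeta_{n+1}\rangle,$$

which is positive if $a_0$ is small. Under $\tilde{\mathbf P}$, the conditional mean of $\zeta_{n+1}$ is $u(\varepsilon n)$. The argument for (i) shows that the event $G$ in (ii) has $\tilde{\mathbf P}(G)\ge\frac12$. Since $\log(1+y)\le y$, the relative entropy $\mathcal H$ of these $\lfloor1/\varepsilon\rfloor$ steps is at most $m(1+\lambda)^2a^2/(\gamma\varepsilon)$. Conclude by the entropy inequality $\log\mathbf P_x(G)\ge-(\mathcal H+\log2)/\tilde{\mathbf P}(G)$. □

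LEMMA 4.2. *Let $A$ be a trap and $s>0$. There are $c,S>0$ such that, from any state in $A$, with probability at least $1-e^{-c/\varepsilon}$,*

$$\operatorname{dist}(X_n,\hat A)<s\ \text{ for }n\le e^{c/\varepsilon},\qquad X_n\in A\ \text{ for }S/\varepsilon\le n\le e^{c/\varepsilon}.$$

PROOF. Choose $S$ so that the compact set $\bigcup_{S\le t\le3S}\Phi_t(A)$ lies in $\operatorname{int}A$. Apply Lemma 4.1(i) to blocks of $2\lceil S/\varepsilon\rceil$ steps starting at the multiples of $\lceil S/\varepsilon\rceil$, and add the failure probabilities. □

LEMMA 4.3. *Given $\eta,r>0$, every sufficiently large fixed $T$ satisfies*

$$\mathbf P_x\big(X_{\lceil T/\varepsilon\rceil}\in\mathcal E^r\big)\ge e^{-\eta/\varepsilon}$$

*for all states $x$. If $x\notin W_J$, the same holds with $\mathcal E\setminus\mathcal E_J$ in place of $\mathcal E$.*

PROOF. Take $a\le a_0$ with $C_0a^2<\eta$. By compactness there is a finite set of convergent points which contains, for each $x\in Q$, points $z'\ll\Phi_1(x)\ll z$ within $a$ of $\Phi_1(x)$. Let $T$ be so large that, from time $T-1$ on, all their orbits are within $r/2$ of their limits. Use Lemma 4.1(ii) to arrive close to $z$ or $z'$, and then Lemma 4.1(i) to follow its orbit.

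If $x\notin D_J$, the limit of $z$ is outside $\mathcal E_J$, since otherwise $\Phi_1(x)\in D_J$. If $x\notin U_J$, use $z'$. □

We shall use the following renewal bound. Let $V$ be a set of states and $a\le b$ positive integers. If $\mathbf P_y(X_n\notin V\text{ for }a\le n<b)\ge p$ for all $y\in V$, then

$$\tau_n^x(V)\le\frac{2a}{pb}\qquad\text{for all states }x\text{ and all }n\ge b.\tag{8}$$

Indeed, the supremum $G$ of the expected number of visits to $V$ in $b$ steps satisfies $G\le a+(1-p)G$.

The next lemma is a quantitative version of the concentration argument of Benaïm and Hirsch.

LEMMA 4.4. *Given $r,\theta>0$, there is $c>0$ such that $\tau_n^x(\mathcal E^r)\ge1-e^{-c/\varepsilon}$ for all states $x$ and all $n\ge e^{\theta/\varepsilon}$.*

PROOF. Let $x_0\notin\mathcal E$. Take $A$ from Lemma 3.3 and a constant $c\le\theta$ for $A$ from Lemma 4.2. By Lemma 4.1, $x_0$ has a neighborhood $V$, disjoint from $A$, from which $A$ is reached in $O(1/\varepsilon)$ steps with probability at least $e^{-c/(2\varepsilon)}$. Apply (8) with $a=O(1/\varepsilon)$ and $b=\lfloor e^{c/\varepsilon}\rfloor$ to see that $\tau_n^x(V)$ is exponentially small. Finitely many such neighborhoods cover $\{\operatorname{dist}(\cdot,\mathcal E)\ge r\}$. □

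*Avoiding the cusps.* Let $\sigma_J=\inf\{n\ge0:X_n\notin W_J\}$. The following estimate holds however large $\sigma_J$ may be.

LEMMA 4.5. *Let $J$ be admissible. There are $r_1,c>0$ and a compact set $W'\subset\overline{W_J}\setminus K_J$ such that*

$$\mathbf P_y(X_n\in W'\text{ for all }n<\sigma_J)\ge1-e^{-c/\varepsilon}$$

*for every state $y\in W_J\cap\mathcal E^{r_1}$.*

PROOF. If $K_J$ is empty, take $W'=\overline{W_J}$. Otherwise take $r_1<\operatorname{dist}(K_J,\mathcal E)$, and $T$ from Lemma 3.4. Define constants $C_1,b,L$ by

$$C_1=9e^{2\lambda}C_0,\qquad c_Tb^2=C_1+2,\qquad L=be^{\lambda T}+1.$$

Now fix $\rho>0$ so small that $2\rho\le\rho_0(L)$, $3e^\lambda\rho\le a_0$, and $g\ge\rho$ on $\overline{W_J}\cap\mathcal E^{r_1}$. Put

$$V=\{x\in W_J:\rho\le g(x)\le2\rho\},\qquad W'=\Big\{x\in\overline{W_J}:\max_{0\le t\le T}g(\Phi_t(x))\ge\rho\Big\}.$$

The set $W'$ is compact. It misses $K_J$ because $K_J$ is positively invariant.

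Let $x\in V$ be a state. Some $z\notin D_J$ lies within $2\rho$ of $x$. By Lemma 4.1(ii) with $v=3e^\lambda\rho\mathbf 1$ and $s=\rho$, we have $X_{\lfloor1/\varepsilon\rfloor}\ge\Phi_1(z)$ with probability at least $e^{-C_1\rho^2/\varepsilon}$. On that event the process has left $D_J$. So the expected number of visits to $V$ before $\sigma_J$ is at most $\varepsilon^{-1}e^{C_1\rho^2/\varepsilon}$.

Call a visit to $x\in V$ *bad* if, during the next $\lfloor T/\varepsilon\rfloor$ steps, the process deviates from the orbit of $x$ by $b\rho$ or more. Each visit is bad with conditional probability at most $e^{-(C_1+2)\rho^2/\varepsilon}$. Hence the probability of a bad visit before $\sigma_J$ is at most $e^{-\rho^2/\varepsilon}$.

Consider a visit to $x$ which is not bad, and count time from it. The point $X_{\lfloor T/\varepsilon\rfloor}$ and all the points $\Phi_{T-\varepsilon n}(X_n)$, $n\le T/\varepsilon$, lie within $L\rho$ of $\Phi_T(x)$. By Lemma 3.4, $g\ge\rho$ at each of them. Thus the process avoids $W_J\setminus W'$ during this block, and $g\ge\rho$ at its end.

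Finally, suppose $X_n\notin W'$ for some $n<\sigma_J$. Then $g(X_n)<\rho$. At the last earlier time when $g\ge\rho$, the process was in $V$, since its steps are $O(\varepsilon)$. By the preceding paragraph, that visit was bad. □

*Comparison of holding times.* Given $r<r_0/2$, say that a state $x$ has *type* $j$, written $[x]=j$, if $x\in\mathcal E_j^r$. States outside $\mathcal E^r$ have no type. The process *meets* a set $I$ of types when it visits a state with type in $I$. It *escapes* $I$ when it meets the complement of $I$.

PROPOSITION 4.6. *There is $c_0>0$ such that the following holds for every sufficiently small fixed $r$ and every nonempty $J$.*

(i) *From any state in $A_J$, the probability of escaping $J^*$ within $e^{c_0/\varepsilon}$ steps is at most $e^{-c_0/\varepsilon}$.*

(ii) *Let $t\ge1$. Suppose that each $\mathcal E_j$, $j\in J$, contains a point $e_j$ such that*

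$$\mathbf P_y(\sigma_J>t)\ge\tfrac12\qquad\text{for all states }y\text{ with }|y-e_j|\le3r.\tag{9}$$

*Then the bound in* (i) *holds for $te^{c_0/\varepsilon}$ steps.*

Note that every state with type in $J^*$ belongs to $A_J$.

PROOF. If $J$ is admissible, take $W'$ from Lemma 4.5. The points comparable with some point of $W'$ form a compact set. By (6) and $W'\cap K_J=\varnothing$, this set lies in $D_J\cup U_J\subset\Omega_J$. Let $A\subset\Omega_J$ be a compact neighborhood of its union with $A_J$. If $J$ is not admissible, let $A=A_J$.

Apply Lemma 4.2 to $A$, with $2s<\operatorname{dist}(\hat A,\mathcal E\setminus\mathcal E_{J^*})$. Choose $4c_0$ below the constants $c$ given by Lemmas 4.2 and 4.5 for all $J$. These choices do not involve $r$. Take $r<s$ and $3r\le r_1$ for all $J$, with $\mathcal E^{5r}\subset(0,1)^m$. Part (i) follows from Lemma 4.2.

Assume (9). Each $e_j$ lies between two states of $W_J$, so $J$ is admissible. Let $H$ be the time of escape from $J^*$, and put

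$$t'=te^{c_0/\varepsilon},\qquad\psi(x)=\mathbf E_xe^{-H/t'},\qquad\bar\psi=\sup_{A\cap M^\varepsilon}\psi.$$

First let $x$ have its type in $J^*$. It is within $r$ of a point comparable with some $e_j$. So there is a state $y$ which is comparable with $x$ and within $3r$ of $e_j$. Run the monotone coupling of copies $X$ and $Y$ started at $x$ and $y$, and let $\sigma$ be the exit time of $Y$ from $W_J$.

With probability at least $1-e^{-4c_0/\varepsilon}$, we have $Y_n\in W'$ for all $n<\sigma$. On that event $X_n\in A$ for all $n\le\sigma$, because $X_n$ is comparable with $Y_n$ and the last step is $O(\varepsilon)$. In particular, $X$ has not escaped by then. By (9), $\mathbf Ee^{-\sigma/t'}\le1-\frac14e^{-c_0/\varepsilon}$. The strong Markov property of the coupling gives

$$\psi(x)\le e^{-4c_0/\varepsilon}+\big(1-\tfrac14e^{-c_0/\varepsilon}\big)\bar\psi.\tag{10}$$

Next start from any state in $A$, and put $n=\lceil T/\varepsilon\rceil$ with $T$ large. By Lemma 4.2, the event $\{H>n,\ X_n\in A\}$ has probability at least $1-e^{-4c_0/\varepsilon}$. By Lemma 4.3, $X_n$ has a type on a part of this event of probability at least $\frac12e^{-c_0/\varepsilon}$. That type belongs to $J^*$. Using (10) at time $n$, we get

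$$\bar\psi\le2e^{-4c_0/\varepsilon}+\big(1-\tfrac18e^{-2c_0/\varepsilon}\big)\bar\psi.$$

Hence $\bar\psi\le16e^{-2c_0/\varepsilon}$. Since $\mathbf P_x(H\le t')\le3\psi(x)$, part (ii) follows. □

*Time scales.* Fix $\theta>0$ and put

$$h=\tfrac14\min(c_0,\theta),\qquad R=\lceil e^{h/\varepsilon}\rceil.$$

For an integer $l\ge0$, call a set $I$ of types *$l$-closed* if, from every state with type in $I$, the probability of escaping $I$ within $R^{l+3}$ steps is at most $1/R$. Such a set is also closed at all lower levels.

LEMMA 4.7. *Let $r$ be sufficiently small. To every state $y$ having a type, and every $l\ge0$, one can attach a set of types $J_l(y)$ containing $[y]$, with $J_0(y)=\{[y]\}$, such that:*

(a) *each type in $J_l(y)$ is met from $y$ within $R^l$ steps with probability at least $R^{-1/2}$;*

(b) *$J_l(y)^*$ is $l$-closed.*

PROOF. For $l=0$ use Proposition 4.6(i). For $l\ge1$ put

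$$\eta=4^{-k}h/2,\qquad t=\lfloor4^{-k}R^l\rfloor,\qquad\eta_i=4^i\eta,\qquad t_i=4^it.$$

For $0\le i\le k$, let $I_i$ be the set of types met from $y$ within $t_i$ steps with probability at least $e^{-\eta_i/\varepsilon}$. These $k+1$ sets increase and contain $[y]$. Hence $I_i=I_{i+1}$ for some $i<k$. Take the first such $i$ and let $J=J_l(y)=I_i$. Then (a) holds.

Since $te^{c_0/\varepsilon}\ge R^{l+3}$, part (b) will follow from (9). The probability of escaping $J$ from $y$ within $4t_i$ steps is at most $ke^{-4\eta_i/\varepsilon}$. By Lemma 4.3, an exit from $W_J$ is followed by an escape from $J$ within $O(1/\varepsilon)\le t_i$ steps with probability at least $e^{-\eta/\varepsilon}$. Therefore

$$\mathbf P_y(\sigma_J\le3t_i)\le ke^{(\eta-4\eta_i)/\varepsilon}.$$

Let $j\in J$. It is met within $t_i$ steps with probability at least $e^{-\eta_i/\varepsilon}$. By the strong Markov property, some state $y_j$ of type $j$ satisfies

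$$\mathbf P_{y_j}(\sigma_J\le2t_i)\le2ke^{(\eta-3\eta_i)/\varepsilon}\le2ke^{-2\eta/\varepsilon}.\tag{11}$$

Choose $e_j\in\mathcal E_j$ within $r$ of $y_j$. Take $r$ so small that $a=(4+e^\lambda)r$ satisfies $a\le a_0$ and $C_0a^2\le\eta$. By Lemma 4.1(ii), the process started at $y_j$ is above $e_j+3r\mathbf 1$ at time $\lfloor1/\varepsilon\rfloor$ with probability at least $e^{-\eta/\varepsilon}$.

By the monotone coupling, the probability of leaving $D_J$ within $t$ steps is a nondecreasing function of the initial state. So (11) bounds it by $2ke^{-\eta/\varepsilon}$ at all states within $3r$ of $e_j$. The symmetric argument applies to $U_J$. This proves (9). □

Call a state $y$ *$l$-settled* if it has a type and the following holds for each $0\le l'\le l$: every $l'$-closed set which is met from $y$ within $R^{l'+1}$ steps with probability at least $R^{-1/2}$ contains $[y]$. Such a state is also settled at all lower levels.

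LEMMA 4.8. (i) *There is $c>0$ such that the $l$-settled states have $\tau_n^x$-measure at least $1-e^{-c/\varepsilon}$, for all states $x$, all $l\ge0$ and all $n\ge R^{l+2}$.*

(ii) *Let $y$ be $l$-settled and let $x$ have a type. If $[x]\in J_{l+1}(y)^*$, then $[y]\in J_{l'}(x)^*$ for every $l'\ge l$.*

PROOF. (i) Lemma 4.4 takes care of the states without a type. Fix a $0$-closed set $I$, and let $l'\le l$ be the largest level at which it is closed. Let $V$ be the set of states with type outside $I$ from which $I$ is met within $R^{l'+1}$ steps with probability at least $R^{-1/2}$. Every state which fails to be $l$-settled because of $I$ belongs to $V$.

After meeting $I$, the process avoids $V$ for $R^{l'+3}$ steps with probability at least $\frac12$. So (8), with $a=R^{l'+1}$, $b=R^{l'+2}$ and $p=\frac12R^{-1/2}$, gives $\tau_n^x(V)\le4R^{-1/2}$. Sum over the at most $2^k$ sets $I$.

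(ii) Some $j\in J_{l+1}(y)$ is comparable with $[x]$, and so belongs to $J_{l'}(x)^*$. This set is $l$-closed. By Lemma 4.7(a), it is met from $y$ within $R^{l+1}$ steps with probability at least $R^{-1/2}$. It therefore contains $[y]$. □

PROOF OF THEOREM 1.5. Let $\mathcal O$ be the set of points whose orbits come at distance less than $r_0/4$ from $\mathcal E$. It is open, and it has full measure by Lemma 3.1(ii). Fix $B,\delta,\theta$, and take $r\le\delta$ small enough for the preceding results.

Start two independent copies of the process at a state $x\in B$. We advance them alternately, by independent random numbers of steps, and show that their final types are comparable. At each stage we discard an event of probability at most $e^{-c/\varepsilon}$, where $c>0$ does not depend on $x$ or $n$. The number of stages will be bounded in terms of $k$.

*Step 1. Starting the two copies.* By compactness of $B$ and Lemma 4.1(i), at a deterministic time $n_0=O(1/\varepsilon)$ both copies are within $r_0/2$ of one point $e\in\mathcal E$. Advance each by a time uniform on $\{0,\dots,R-1\}$, and call the resulting states $Z_{-1}$ and $Z_0$. They have types by Lemma 4.4.

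By Proposition 4.6(i), $j=[Z_{-1}]$ is comparable with the type of $e$. So the second copy was in $A_{\{j\}}$ at time $n_0$. A second application of Proposition 4.6(i), conditionally on the first copy, shows that $[Z_0]$ is comparable with $j$.

*Step 2. Going up the scales.* Define $\bar l\ge1$ by $R^{\bar l+2}\le n<R^{\bar l+3}$. List as $l_1<\dots<l_d=\bar l$ the level $\bar l$ and those levels $l<\bar l$ at which some set is $l$-closed but not $(l+1)$-closed. Then $d\le2^k+1$. Put $l_0=-1$ and $l_{d+1}=\bar l$. For $1\le i\le d+1$, every $(l_{i-1}+1)$-closed set is $l_i$-closed.

For $i=1,\dots,d+1$, obtain $Z_i$ by advancing the copy which stands at $Z_{i-2}$. The number of steps is uniform on $\{0,\dots,R^{l_i+2}-1\}$ if $i<d$, and uniform on $\{0,\dots,n-1\}$ if $i\ge d$. By Lemma 4.8(i), $Z_i$ is $l_i$-settled. We claim that

$$[Z_{i-1}]\in J_{l_i+1}(Z_i)^*,\qquad0\le i\le d+1.\tag{12}$$

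For $i=0$ this is Step 1. Assume it for $i-1$, so that $[Z_{i-2}]$ belongs to $I=J_{l_{i-1}+1}(Z_{i-1})^*$. This set is determined before stage $i$ and is $l_i$-closed, and the stage lasts fewer than $R^{l_i+3}$ steps. Hence $[Z_i]\in I$, except with probability at most $1/R$. For $i\ge2$, Lemma 4.8(ii) with $y=Z_{i-1}$ gives (12). For $i=1$, the types $[Z_1]$ and $[Z_0]$ are comparable, which gives (12) directly.

*Step 3. Coming down.* The states $Z=Z_d$ and $Z'=Z_{d+1}$ are both $\bar l$-settled, and $[Z]\in J_{\bar l+1}(Z')^*$. Apply Lemma 4.8(ii) repeatedly with $l'=l$, exchanging the two states each time:

$$[Z']\in J_{\bar l}(Z)^*,\qquad[Z]\in J_{\bar l-1}(Z')^*,\qquad\dots$$

No event is discarded here. At level $0$ we find that $[Z]$ and $[Z']$ are comparable.

*Step 4. Conclusion.* Before its last stage, each copy has made at most $n_0+R+2R^{\bar l+1}\le4n/R$ steps. So the law of $(Z,Z')$ is within $8/R$ of $\tau_n^x\otimes\tau_n^x$ in total variation. Consequently, for some $c>0$,

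$$\tau_n^x(\mathcal E_i^r)\,\tau_n^x(\mathcal E_j^r)\le e^{-2c/\varepsilon}\qquad\text{whenever }i\text{ and }j\text{ are incomparable.}$$

Let $\Gamma$ be the union of those $\mathcal E_j$ for which $\tau_n^x(\mathcal E_j^r)>e^{-c/\varepsilon}$. This set is simply ordered. By its definition and Lemma 4.4, the complement of $\Gamma^r$ has exponentially small measure. □

PROOF OF THEOREM 1.4. Let $B\subset\mathcal O$ be a compact neighborhood of $\mathcal E$. Since $\mu^\varepsilon=\int\tau_n^x\,\mu^\varepsilon(dx)$, Lemma 4.4 gives $\mu^\varepsilon(B)>0$. By the ergodic theorem, $\tau_n^x$ converges weakly to $\mu^\varepsilon$ as $n\to\infty$ for some state $x\in B$.

The sets $\Gamma$ constructed above are unions of the $\mathcal E_j$, so one of them occurs for infinitely many $n$. Since $\Gamma^\delta$ is closed, the bound of Theorem 1.5 passes to $\mu^\varepsilon$.

If $\mu$ is a limit as $\varepsilon\to0$, the same reasoning gives, for each $\delta$, such a set $\Gamma$ with $\mu(\Gamma^\delta)=1$. One of these finitely many compact sets serves for arbitrarily small $\delta$, and it contains the support of $\mu$. □

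## 5. Application: equilibrium selection in coordination games.

We return to the learning model in Section 5 of Benaïm and Hirsch (1999). A population of size $N=1/\varepsilon$ consists of $m$ groups of sizes $p_iN$, and $x_i$ is the fraction of group $i$ using action $1$ rather than $0$. In each period one randomly drawn member of each group revises her action. Independently of the others, she chooses $1$ with probability

$$BR_i(x)=\Psi_i(G_i(x)).$$

Here $G_i(x)$ is her expected gain from playing $1$ instead of $0$ against the mixed strategies $x_j$, $j\ne i$. The function $\Psi_i$ is $C^1$, with $0<\Psi_i<1$ and $\Psi_i'>0$.

The game is an *irreducible coordination game* if the multiaffine functions $G_i$ are nondecreasing on $Q$, and the graph with an edge $(i,j)$ whenever $G_i$ depends on $x_j$ is strongly connected. The mean field is $F_i(x)=(BR_i(x)-x_i)/p_i$, and its zeros are the *Nash distribution equilibria*. The process is a finite irreducible Markov chain. Let $\mu^\varepsilon$ be its invariant measure.

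THEOREM 5.1. *For every irreducible coordination game, the conclusions of Theorems 1.4 and 1.5 and of their corollaries hold. In particular, every limit point of $\mu^\varepsilon$ is supported by a simply ordered set of Nash distribution equilibria.*

PROOF. A nonzero multiaffine function which is nonnegative on $Q$ is positive on $(0,1)^m$. Applied to $\partial G_i/\partial x_j$, this gives irreducibility. The rest of Hypothesis 1.1 is immediate.

With independent uniform variables $\xi_i,\xi_i'$ on $[0,1]$, one step of the process is

$$x_i\longmapsto\Big(x_i-\frac{1_{\{\xi_i\le x_i\}}}{p_iN}\Big)+\frac{1_{\{\xi_i'\le BR_i(x)\}}}{p_iN}.$$

Both terms are nondecreasing on the lattice of states, so Hypothesis 1.3 holds. The noise is bounded. Its covariance is diagonal, with entries at least $BR_i(1-BR_i)/p_i^2$. This gives Hypothesis 1.2. □

*Consensus on networks.* Take $G_i(x)=\sum_{j\ne i}w_{ij}(2x_j-1)$, with $w$ nonnegative and irreducible, and suppose $\Psi_i(-t)=1-\Psi_i(t)$. The weights need not be symmetric, and the groups may differ in size and in response function. If the network consists of two weakly linked communities, each bistable on its own, the flow has sinks at which the communities favor opposite actions. By Corollary 1.7(ii), these are never selected. At a selected equilibrium, either all groups have the same strict majority or all are evenly split.

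*Changes of regime.* Let the payoffs depend continuously on a real parameter $s$, the game remaining an irreducible coordination game. The dependence need not be monotone: $s$ may encourage action $1$ in some groups and discourage it in others. Say that selection *switches from $a$ to $b$ at $s_0$* if the following two conditions hold.

1. For $s\ne s_0$ near $s_0$, the limit $\mu^s=\lim_{\varepsilon\to0}\mu^{\varepsilon,s}$ exists. It tends to $\delta_a$ as $s\uparrow s_0$ and to $\delta_b$ as $s\downarrow s_0$, where $a\ne b$.
2. No third state intervenes: every limit point of $\mu^{\varepsilon,s}$ as $(\varepsilon,s)\to(0,s_0)$ is carried by $\{a,b\}$.

COROLLARY 5.2. *If selection switches from $a$ to $b$, then $a\ll b$ or $b\ll a$.*

PROOF. Choose a continuous function $\phi$ with $\phi(a)=0$ and $\phi(b)=1$. For fixed $\varepsilon$, the integral $\int\phi\,d\mu^{\varepsilon,s}$ is continuous in $s$. By condition 1 and the intermediate value theorem, it equals $\frac12$ at some parameters $s(\varepsilon)\to s_0$. By condition 2, $\mu^{\varepsilon,s(\varepsilon)}\to\frac12(\delta_a+\delta_b)$.

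The processes with parameters $s(\varepsilon)$ satisfy Hypotheses 1.1–1.3, with $F$ the mean field at $s_0$. By Theorem 1.4, $a$ and $b$ are comparable equilibria. They are distinct, so they are related by $\ll$. □
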